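# The Entropic Cost of Writing a Neural Network as a Bayesian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic bound of Meir and Zhang (2003) controls mixtures at the rate $\Delta\sqrt{A/n}$, where $\Delta$ bounds the hypotheses and $A$ bounds the divergence of the posterior from the prior. A class of predictors can be written as a mixture in many ways, so the bound may be improved by changing the hypotheses and the prior. We determine the limit of such improvements for two-layer networks with inputs in the unit ball of $\mathbb R^d$, hidden weights of Euclidean norm at most $R$, and output weights of $\ell_1$ norm at most one. For every normalized continuous activation of period one, every $d\ge37$ and every $R\ge1$, we compute the least value of $\Delta^2A$, up to universal factors in the value and in the accuracy of the representation. Among all continuous activations, this value is bounded independently of $d$, for exact representations and every $R$, precisely when the activation lies locally in the Besov space $B^2_{\infty,1}$. For ReLU networks with $R=1$, the best entropic bound is of order $\min\{n^{-1/3},d^{1/4}n^{-1/2}\}$, although the Rademacher complexity is at most $2n^{-1/2}$. This last lower bound persists when the hypotheses and prior may depend on the input distribution.

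## 1. Introduction and Motivation

Generalization bounds based on the Kullback-Leibler divergence are attractive largely because they do not mention the dimension. Originally such bounds applied to randomized predictors (McAllester, 1999). Meir and Zhang (2003) proved one for the mixture itself. If the hypotheses $h_\theta$ are bounded by $\Delta$, then the mixtures $f_q=\int h_\theta\,q(d\theta)$ with $D(q\|\nu)\le A$ have Rademacher complexity at most $\Delta\sqrt{2A/n}$. Their example of the expressive power of mixtures is the two-layer neural network, which is a mixture of ridge functions.

The bound does not apply directly to this example. A network with finitely many units corresponds to a discrete posterior, whose divergence from a continuous prior is infinite. However, the hypotheses need not be the units of the network. Any family of bounded functions will do, provided that its mixtures reproduce the networks, and an approximate reproduction suffices if we pay for the error. We ask how good the bound becomes when all of these choices are made optimally.

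Our main result answers this question. Let the activation $\phi$ be continuous, with period one and range $[-1,1]$. Let $\deg_\phi(y)$ be the least degree of a trigonometric polynomial that approximates $\phi$ uniformly within $y$. For $d\ge37$ and $R\ge1$, the infimum of $\Delta^2A$ over exact representations is, up to universal constants,

$$\int_0^1 d\,\log\Big(1+\frac{R^2\deg_\phi(y)^2}{d}\Big)\,dy .$$

For representations with error $\varepsilon$, the integral is cut off at a constant multiple of $\varepsilon$. The harder half is the lower bound, which holds for all hypothesis spaces and all priors.

Periodicity only serves to make the formula exact, and we derive consequences for the usual activations. Dimension-independent exact representations require slightly more than two derivatives. They exist for tanh and softplus, and they do not exist for the ReLU or its square. For the ReLU with $R=1$ the least value of $\Delta^2A$ is of order $\sqrt d$, and in high dimension no choice of hypotheses, prior and accuracy gives a rate better than $n^{-1/3}$.

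These are lower bounds on what the entropic bound can certify, and not on the generalization error. The contraction principle gives the rate $n^{-1/2}$ for ReLU networks. Our results show that this rate cannot be explained by membership in a Kullback-Leibler ball.

Section 2 defines the cost of a representation and reviews earlier work, and Section 3 collects preliminary facts. Section 4 presents a concentration inequality for spherical means, which is the main tool. Section 5 computes the cost, and Section 6 applies the result to particular activations, to contraction, and to other divergences. Section 7 concludes, and the appendix proves a moment estimate.

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences, and $\asymp$ denotes equality up to such constants. Logarithms are natural, $|x|$ is the Euclidean norm, and $\Lambda(v)=\log(e+v)$.

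## 2. A Framework for Mixture Representations

Let $\mathcal F$ be a class of real functions on a measurable space $\mathcal X$.

**Definition 1** *A representation of $\mathcal F$ with accuracy $\varepsilon\ge0$, range $\Delta>0$ and budget $A\in(0,\infty]$ consists of a probability space $(\Theta,\nu)$, a jointly measurable family of hypotheses $h_\theta:\mathcal X\to[-\Delta,\Delta]$, and posteriors $q_f\ll\nu$, such that for every $f\in\mathcal F$*

$$\sup_x\Big|f(x)-\int h_\theta(x)\,q_f(d\theta)\Big|\le\varepsilon,\qquad D(q_f\|\nu)\le A .$$

*It is exact if $\varepsilon=0$. The entropic cost $K_\varepsilon(\mathcal F)$ is the infimum of $\Delta^2A$ over representations with accuracy $\varepsilon$.*

Let $\hat R_n(\mathcal F)=\mathbf E_\sigma\sup_f n^{-1}\sum_i\sigma_if(x_i)$ be the empirical Rademacher complexity. The bound quoted in the introduction is Lemma 11 of Meir and Zhang (2003), whose proof does not require $\Theta$ to be countable. It yields

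$$\hat R_n(\mathcal F)\le B_n(\mathcal F):=\inf_{\varepsilon\ge0}\Big\{\varepsilon+\sqrt{2K_\varepsilon(\mathcal F)/n}\Big\}. \tag{1}$$

We call $B_n(\mathcal F)$ the *best entropic bound* for $\mathcal F$. Their Theorem 12 uses a distribution-dependent second moment in place of $\Delta$, and we treat that version in Section 6.2.

Two operations will be used without comment. An affine map applied to the values of all $f\in\mathcal F$ can be applied to the hypotheses, with no change in the budget. Passing from $\mathcal F$ to $\operatorname{conv}(\mathcal F\cup-\mathcal F)$ preserves $\varepsilon$ and $\Delta$ and adds at most $\log2$ to $A$. To see this, attach to each hypothesis a sign that is uniform under the prior, and use the convexity of the divergence.

Representations of particular classes are well known. Langford and Shawe-Taylor (2002) used Gaussian posteriors for linear classifiers. The closest positive result is that of Biggs and Guedj (2022), who write networks with the erf activation as averages of bounded predictors, and GELU networks as averages of unbounded ones. Daniely and Granot (2019, 2024) study compressed unbiased estimators of networks with bounded *variance*, and show in the later paper that Lipschitz activations then cost only logarithmic factors. We shall see that the bounded *range* required by (1) is polynomially more expensive. On the negative side, Livni and Moran (2020) showed that PAC-Bayes bounds cannot establish the learnability of thresholds. That obstruction concerns discontinuous predictors, whereas our classes include Lipschitz ones for which (1) does tend to zero uniformly in $d$.

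Two other lines of work are close in method. For Bernoulli factories, Holtz et al. (2011) relate the smoothness of a function to the number of coin tosses needed to simulate it. There the observations are prescribed, while our lower bound must hold for every encoding of a weight vector in a posterior. In communication complexity, the cost of estimating an inner product or a correlation to one given precision is well understood (Chakrabarti and Regev, 2012; Alon and Klartag, 2017; Hadar et al., 2019), and approximate degree is a standard source of lower bounds (Sherstov, 2011). Our formula requires showing that the costs at all precisions add up, with weights determined by the activation.

## 3. Networks, Approximation and Entropy

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $\phi:\mathbb R\to\mathbb R$ be continuous. The classes of units and of networks are

$$\mathcal G(\phi,d,R)=\{x\mapsto\phi(\langle w,x\rangle):|w|\le R\},\qquad \mathcal N(\phi,d,R)=\operatorname{conv}(\mathcal G\cup-\mathcal G).$$

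We always take $R\ge1$, and set

$$J(m)=d\log(1+R^2m^2/d).$$

Then $\log 2\le J(m)\le R^2m^2$ for $m\ge1$.

Call $\phi$ *normalized* if it is continuous, has period one, and satisfies $\max\phi=1$ and $\min\phi=-1$. In this case $\deg_\phi(y)\ge1$ for $0<y<1$, and we define

$$V_\varepsilon=\int_\varepsilon^1J(\deg_\phi(y))\,dy,$$

with $V_\varepsilon=0$ for $\varepsilon\ge1$. Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, concave and non-decreasing, with $\psi(0)=0$. We write $V^\psi_\varepsilon$ for the same integral with $\psi\circ J$ in place of $J$.

### 3.1 Some Results on Trigonometric Polynomials

All trigonometric polynomials are real and have period one. Define the fourth difference and the corresponding modulus of smoothness by

$$\nabla_t^4\phi(s)=\sum_{j=0}^4(-1)^j\binom4j\phi(s+jt),\qquad \omega_r(t)=\sup_{|s|\le r,\ 0\le t'\le t}|\nabla^4_{t'}\phi(s)| .$$

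We use two classical results (DeVore and Lorentz, 1993, Chapters 4 and 7). The *Bernstein-Szegő inequality* states that if $P$ has degree at most $m$ and $M=2\pi m$, then

$$P'(t)^2+M^2P(t)^2\le M^2\|P\|_\infty^2 . \tag{2}$$

Let $E_m(\phi)$ be the uniform distance from $\phi$ to the polynomials of degree at most $m$. The *Jackson-Stechkin theorem* states that for continuous $\phi$ of period one,

$$E_{m-1}(\phi)\le C\,\omega_{1/2}\big(1/(16m)\big),\qquad m=1,2,\dots \tag{3}$$

### 3.2 Two Consequences of a Bounded Divergence

The infimum defining $K_\varepsilon$ includes representations with a very large range and a very small budget. The next lemma lets us treat all budgets together.

**Lemma 2** *Let $0<A<\infty$ and $\eta=\min(1,\sqrt A)$. Suppose that $D(q\|\nu)\le A$ and $D(q'\|\nu)\le A$, and put $v=|dq/d\nu-1|/\eta$. Then*

$$\|q-q'\|_1\le3\eta,\qquad \eta\,\big(1+\mathbf E_\nu\, v\Lambda(v)\big)\le CA/\eta .$$

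**Proof** Pinsker's inequality gives $\|q-q'\|_1\le\min(2,2\sqrt{2A})\le3\eta$.

Let $u=dq/d\nu$ and $b=|u-1|$. The function $u\log u-u+1$ has mean at most $A$. It is at least $cb^2$ when $b\le1$, and at least $cb\Lambda(b)$ when $b>1$. In the first case we use $v\Lambda(v)\le1+2b^2/\eta^2$. In the second we use

$$\Lambda(b/\eta)\le\Lambda(b)+\log(1/\eta)\le\Lambda(b)/\eta,$$

so that $v\Lambda(v)\le b\Lambda(b)/\eta^2$. Hence $\mathbf E_\nu v\Lambda(v)\le1+CA/\eta^2$, and the claim follows from $\eta^2\le A$. □

Our lower bounds on the cost estimate separately the two factors in

$$\Delta^2A=(\Delta\eta)\cdot(\Delta A/\eta). \tag{4}$$

## 4. A Concentration Inequality for Spherical Means

For a bounded Borel function $g$ on a unit sphere and $|\tau|<1$, let $T_\tau g(w)$ be the average of $g$ over the slice $\{x:\langle w,x\rangle=\tau\}$. With respect to the uniform probability measure, $T_\tau$ is self-adjoint and preserves integrals. For $0<\delta\le1/8$ put

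$$U_\delta=\sum_{j=0}^4(-1)^j\binom4jT_{j\delta}.$$

Then $U_\delta g$ has mean zero and $|U_\delta g|\le16\sup|g|$.

**Lemma 3** *Let $|g|\le1$ on the unit sphere of $\mathbb R^N$. For every integer $p$ with $2\le p\le N/18$,*

$$\|U_\delta g\|_p\le C\delta^4p^2 .$$

The proof is in the appendix. Klartag and Regev (2011) proved a related concentration result for equatorial averages, using spherical harmonics and hypercontractivity. We argue instead by restriction to a random subspace, followed by a direct kernel estimate.

**Theorem 4** *Let $d\ge37$, let $W$ be uniform on the unit sphere of $\mathbb R^{d-1}$, and let $|g|\le1$. For real $m\ge1$, $0<\delta\le1/(8Rm)$ and $a\ge1$,*

$$\mathbf P\Big\{|U_\delta g(W)|>C_1\frac{a^2}{J(m)^2}\Big\}\le e^{-a},$$

*where $C_1$ is a universal constant.*

**Proof** Write $\lambda=Rm$, $J=J(m)$ and $p_0=\lfloor(d-1)/18\rfloor$. Note that $p_0\ge\max(2,d/36)$. By Lemma 3 and Markov's inequality, for each integer $2\le p\le p_0$, with probability at least $1-e^{-a}$,

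$$|U_\delta g(W)|\le Ce^{a/p}p^2/\lambda^4. \tag{5}$$

If $a\le p_0$, take $p=\max(2,\lceil a\rceil)$ and use $J\le\lambda^2$. If $a\ge J/36$, the claim follows from $|U_\delta g|\le16$.

It remains to consider $p_0<a<J/36$. Then $z=J/d>1$, so $\lambda^2/d=e^z-1\ge e^z/2$. Take $p=p_0$, for which $a/p\le z$. The right side of (5) is at most

$$Ce^{z}e^{-2z}\le Cz^{-2}=C(d/J)^2\le C(36a/J)^2 .\qquad\square$$

**Corollary 5** *Let $|Y|\le16$, and suppose that $\mathbf P\{|Y|>C_1a^2/J^2\}\le e^{-a}$ for all $a\ge1$. Then every random variable $v\ge0$ satisfies*

$$\mathbf E\,v|Y|\le C\,\mathbf E\big[v\min\{1,\Lambda(v)^2/J^2\}\big]+C/J^2 .$$

**Proof** Put $Z=J\sqrt{|Y|/C_1}$, so that $\mathbf P\{Z>a\}\le e^{-a}$ for $a\ge1$. Where $Z\le2\Lambda(v)$, we have $|Y|\le\min\{16,4C_1\Lambda(v)^2/J^2\}$. Elsewhere $v\le e^{Z/2}$, so $v|Y|\le C_1Z^2e^{Z/2}/J^2$. The last variable has mean at most $C/J^2$. □

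## 5. The Entropic Cost of Classes of Ridge Functions

### 5.1 Constructing Representations

We first reduce the problem to polynomials. The device is a randomized telescoping sum, as used by Rhee and Glynn (2015) and by Daniely and Granot (2024).

**Lemma 6** *Let $\Gamma$ be non-decreasing. Suppose that for each $m\ge1$ and each nonzero trigonometric polynomial $P$ of degree at most $m$, the class $P\circ\mathcal F$ has an exact representation with range $\sqrt e\,\|P\|_\infty$ and budget $\Gamma(m)$. If $\phi$ is normalized and $0\le\varepsilon<1$, then $\phi\circ\mathcal F$ has a representation with accuracy $\varepsilon$, range $5$ and budget*

$$4\int_{\varepsilon/4}^1\Gamma(\deg_\phi(y))\,dy .$$

**Proof** Let $L\ge1$ be the least integer with $2^{-L}\le\varepsilon$, with $L=\infty$ if $\varepsilon=0$. Put $P_0=0$. For $j\ge1$ choose $P_j$ of degree $m_j=\deg_\phi(2^{-j})$ with $\|\phi-P_j\|_\infty\le2^{-j}$. Define probabilities $\pi_j=2^{-j}/(1-2^{-L})$ for $1\le j\le L$.

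The polynomial $Q_j=(P_j-P_{j-1})/\pi_j$ is bounded by $3$. Hence $Q_j\circ\mathcal F$ has an exact representation with range $3\sqrt e<5$ and budget $\Gamma(m_j)$. Take the disjoint union of these representations, giving the $j$th the weight $\pi_j$ in both the prior and the posteriors. The mixture associated with $f$ is $\sum_j\pi_jQ_j\circ f$, which is within $\varepsilon$ of $\phi\circ f$. Its divergence is at most

$$\sum_{j\le L}\pi_j\Gamma(m_j)\le4\sum_{j\le L}\int_{2^{-j-1}}^{2^{-j}}\Gamma(\deg_\phi(y))\,dy .$$

Finally, $2^{-L-1}\ge\varepsilon/4$. □

**Lemma 7** *For every $d\ge1$, the linear class $\{\langle w,\cdot\rangle:|w|\le R\}$ satisfies the assumption of Lemma 6 with $\Gamma=2\pi^2J$.*

**Proof** Let $s=1/(2\pi m)$. For $\theta\in\mathbb R^d$ define

$$h_\theta(x)=\sum_{k\ge0}\frac1{k!}\Big(-\frac{s^2|x|^2}{2}\Big)^kP^{(2k)}(\langle\theta,x\rangle).$$

By (2), $\|P^{(2k)}\|_\infty\le s^{-2k}\|P\|_\infty$, so $|h_\theta|\le\sqrt e\,\|P\|_\infty$. The series multiplies the frequency $e^{i\xi t}$ of $P$ by $\exp(s^2|x|^2\xi^2/2)$. Averaging over the Gaussian posterior $q_w=N(w,s^2I)$ divides it by the same factor. The mixture therefore equals $P(\langle w,x\rangle)$.

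Take $\nu=N(0,s_0^2I)$ with $s_0^2=s^2+R^2/d$. Then

$$D(q_w\|\nu)=\frac d2\log\frac{s_0^2}{s^2}+\frac{ds^2+|w|^2}{2s_0^2}-\frac d2\le\frac d2\log\Big(1+\frac{4\pi^2R^2m^2}d\Big)\le2\pi^2J(m).\qquad\square$$

### 5.2 Representations Force Smoothness

For the lower bound we reserve one input coordinate to act as a shift. A single posterior must then reproduce $\phi$ near every point and at every scale. Accordingly, the function $G$ in the next lemma is the same for all scales $m$.

**Lemma 8** *Let $\phi:\mathbb R\to\mathbb R$ be continuous and let $d\ge37$. Fix a representation of $\mathcal G(\phi,d,R)$ with accuracy $\varepsilon$ and range $\Delta$. Let $\varepsilon'>\varepsilon$ and $\eta>0$, and put $v_f=|dq_f/d\nu-1|/\eta$. There is a non-increasing function $G\ge0$ such that*

$$\omega_{R/2}\big(1/(16m)\big)\le16\varepsilon'+C\Delta\eta\,G(J(m))\qquad\text{for all real }m\ge1, \tag{6}$$

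*and such that, for every admissible $\psi$,*

$$\int_0^\infty G\,d\psi\le2S_\psi,\qquad S_\psi:=\psi(1)+\sup_f\mathbf E_\nu\big[v_f\,\psi(\Lambda(v_f))\big]. \tag{7}$$

**Proof** For unit vectors $w,x\in\mathbb R^{d-1}$ and $|s|\le R/2$, put

$$\tilde w=\frac R{\sqrt2}(w,1),\qquad\tilde x=\frac1{\sqrt2}\Big(x,\frac{2s}R\Big).$$

Then $|\tilde w|=R$, $|\tilde x|\le1$ and $\langle\tilde w,\tilde x\rangle=s+R\langle w,x\rangle/2$.

Assign to $w$ the posterior of the unit corresponding to the nearest point in a finite net of the sphere. By uniform continuity, a sufficiently fine net gives accuracy $\varepsilon'$. The resulting density $u(w,\theta)$ is jointly measurable and does not depend on $s$. Let $W$ be uniform on the sphere, let $\theta\sim\nu$ be independent of $W$, and put $v=|u(W,\theta)-1|/\eta$. Define

$$G(t)=\mathbf E\big[v\min\{1,\Lambda(v)^2/t^2\}\big]+\min\{1,t^{-2}\}.$$

Fix $s$ and $0<t\le1/(16m)$. Put $\delta=2t/R\le1/(8Rm)$ and $g_\theta(x)=h_\theta(\tilde x)/\Delta$. On the slice $\langle w,x\rangle=j\delta$, the unit with weight $\tilde w$ has the constant value $\phi(s+jt)$. Averaging over the slice gives

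$$\Big|\phi(s+jt)-\Delta\int u(w,\theta)\,T_{j\delta}g_\theta(w)\,\nu(d\theta)\Big|\le\varepsilon'.$$

Take the fourth difference in $j$ and average over $w$. The variable $Y=U_\delta g_\theta(W)$ has mean zero, so

$$|\nabla_t^4\phi(s)|\le16\varepsilon'+\Delta\,\big|\mathbf E\,(u-1)Y\big|\le16\varepsilon'+\Delta\eta\,\mathbf E\,v|Y| .$$

Theorem 4 applies conditionally on $\theta$. Corollary 5 and the inequality $J(m)\ge\log2$ now give (6).

For $a>0$, concavity gives $\psi'(t)\le\psi(a)/a$ for almost every $t>a$. Hence

$$\int_0^\infty\min\{1,a^2/t^2\}\,d\psi(t)\le\psi(a)+a\psi(a)\int_a^\infty t^{-2}dt=2\psi(a).$$

Applying this with $a=\Lambda(v)$ and with $a=1$ proves (7). □

**Corollary 9** *There is a universal $C_0\ge2$ such that, if $\phi$ in Lemma 8 is normalized, then $V^\psi_{C_0\varepsilon}\le C\Delta\eta\,S_\psi$.*

**Proof** Let $0<y<1$ and $m=\deg_\phi(y)\ge1$. By (3) and (6),

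$$y<E_{m-1}(\phi)\le C_0\varepsilon'+C\Delta\eta\,G(J(m)).$$

Since $G$ is non-increasing, the set of $y\in(C_0\varepsilon',1)$ with $J(\deg_\phi(y))>t$ has Lebesgue measure at most $C\Delta\eta\,G(t)$. Integrating against $d\psi(t)$ and using (7) gives $V^\psi_{C_0\varepsilon'}\le C\Delta\eta S_\psi$. The right side does not depend on $\varepsilon'$, so we may let $\varepsilon'\downarrow\varepsilon$. □

### 5.3 The Main Result

**Theorem 10** *Let $\phi$ be normalized, $d\ge37$, $R\ge1$ and $0\le\varepsilon<1$. Then*

$$c\,V_{C_0\varepsilon}\le K_\varepsilon(\mathcal G(\phi,d,R))\le K_\varepsilon(\mathcal N(\phi,d,R))\le C\,V_{\varepsilon/4}.$$

*In particular $K_0\asymp V_0$ for both classes, whether or not $V_0$ is finite. The upper bound holds for every $d\ge1$ and is attained with range $5$.*

**Proof** Lemmas 6 and 7 give a representation of $\mathcal N$ with range $5$ and budget $8\pi^2V_{\varepsilon/4}+\log2$. Since $V_{\varepsilon/4}\ge\frac34\log2$, the upper bound follows.

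For the lower bound we may assume $\varepsilon<1/2$, since otherwise $V_{C_0\varepsilon}=0$. Take a representation of $\mathcal G$ with finite budget, and let $\eta=\min(1,\sqrt A)$. At the input $e_1$, some unit takes the value $1$ and another takes the value $-1$. The first part of Lemma 2 gives $2-2\varepsilon\le3\Delta\eta$, so $\Delta\eta\ge1/3$. Corollary 9 with $\psi(t)=t$ and the second part of Lemma 2 give $V_{C_0\varepsilon}\le C\Delta A/\eta$. Now use (4). □

For example, let $R=1$ and suppose that $E_m(\phi)$ is of order $m^{-\alpha}$. With constants depending on $\phi$, the cost $K_0$ is of order $d^{1-\alpha/2}$ if $0<\alpha<2$, of order $\log d$ if $\alpha=2$, and bounded if $\alpha>2$.

## 6. Consequences for Generalization Bounds

### 6.1 Dimension-Independent Representations

A continuous function $\phi:\mathbb R\to\mathbb R$ belongs locally to the Besov space $B^2_{\infty,1}$ if

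$$\int_0^1\omega_r(t)\,t^{-3}\,dt<\infty\qquad\text{for every }r. \tag{8}$$

**Theorem 11** *Let $\phi:\mathbb R\to\mathbb R$ be continuous. Then $\sup_dK_0(\mathcal N(\phi,d,R))<\infty$ for every $R\ge1$ if and only if (8) holds.*

**Proof** Assume (8). Multiply $\phi$ by a smooth function that equals $1$ on $[-R,R]$ and vanishes outside $[-2R,2R]$. Smooth cutoffs preserve Besov regularity (Triebel, 1983). Extend the product with period $8R$ and rescale. On $[-R,R]$ this writes $\phi(t)=a+b\phi_0(t/(8R))$, where $\phi_0$ is normalized and satisfies (8). By (3),

$$\int_0^1\deg_{\phi_0}(y)^2dy=\sum_{m\ge0}(2m+1)E_m(\phi_0)<\infty.$$

Theorem 10 therefore represents $\mathcal G(\phi_0,d,1)$ with a range and a budget independent of $d$. The same follows for $\mathcal N(\phi,d,R)$.

Conversely, suppose that the costs are bounded. We may assume that $\phi$ is not constant, and consider only $R$ so large that $\phi$ is not constant on $[-R,R]$. For each $d\ge37$ choose an exact representation, with $\Delta^2A$ bounded in $d$, and put $\eta=\min(1,\sqrt A)$. As in the proof of Theorem 10, $\Delta\eta$ is bounded away from zero. By (4), $\Delta A/\eta$ is at most some $K'$ independent of $d$.

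Integrate (6) against $dJ(m)$, and apply (7) and Lemma 2. This gives

$$\int_1^\infty\Big(\omega_{R/2}\big(1/(16m)\big)-16\varepsilon'\Big)_+\,\frac{2R^2m}{1+R^2m^2/d}\,dm\le CK'.$$

Let $\varepsilon'\downarrow0$ and $d\to\infty$. Monotone convergence and the substitution $t=1/(16m)$ give (8) for $r=R/2$. □

Every $C^3$ activation satisfies (8), including tanh, erf, softplus and GELU. The squared ReLU has $\omega_r(t)\ge ct^2$ for small $t$, so it fails (8) although its derivative is Lipschitz.

### 6.2 ReLU Networks

Let $\mathcal N_d=\mathcal N(t\mapsto t_+,d,1)$. The contraction principle (Meir and Zhang, 2003, Theorem 7), applied to the units and to their negatives, gives $\hat R_n(\mathcal N_d)\le2/\sqrt n$.

For this class we prove the lower bound under weaker assumptions than those of Definition 1. Theorem 12 of Meir and Zhang (2003) measures the hypotheses by

$$\Delta_{\mathcal H}=\Big(\mathbf E\sup_\theta\frac1n\sum_{i=1}^nh_\theta(X_i)^2\Big)^{1/2}.$$

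This is at least $\sup_\theta\|h_\theta\|_{L_2(\mu)}$, where $\mu$ is the input distribution. The next result therefore covers that version, even when the hypotheses and prior are chosen with knowledge of $\mu$. Its proof adapts the level-two inequality on the discrete cube (see O'Donnell, 2014, Chapter 9).

**Theorem 12** *For every $d\ge1$ and $0\le\varepsilon\le1/80$ there is a distribution $\mu$ on $\mathcal X$ with the following property. Suppose that $\|h_\theta\|_{L_2(\mu)}\le\Delta$ for all $\theta$. Suppose also that each unit $\langle w,\cdot\rangle_+$ with $|w|=1$ is within $L_1(\mu)$ distance $\varepsilon$ of a mixture $f_q$ with $D(q\|\nu)\le A$. Then*

$$\Delta^2A\ge c\min\{\sqrt d,1/\varepsilon\}.$$

**Proof** We may assume $0<A<\infty$. Put $\eta=\min(1,\sqrt A)$ and $k=\min\{d,\lfloor(80\varepsilon)^{-2}\rfloor\}$. Let $\mu$ give mass $1/2$ to $e_1$, and spread the remaining mass uniformly over $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$.

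At $e_1$ the hypotheses are bounded by $\sqrt2\Delta$ and the approximation errors by $2\varepsilon$. The units with $w=\pm e_1$ take the values $1$ and $0$ there. Lemma 2 gives $1-4\varepsilon\le3\sqrt2\Delta\eta$, so $\Delta\eta\ge1/5$. By (4) it suffices to show that $\Delta A/\eta\ge c\sqrt k$. Since $\Delta A/\eta\ge\Delta\eta$, we may assume that $k$ exceeds a universal constant.

Let $\xi,\zeta$ be independent and uniform in $\{\pm1\}^k$, and put

$$Z=\langle\xi,\zeta\rangle/\sqrt k,\qquad H=\mathbf E\cos Z-\cos Z .$$

Then $|H|\le2$ and $\mathbf E[H\mid\zeta]=0$. By the central limit theorem, uniform integrability, and the inequality $\cos z\le1-z^2/2+z^4/24$,

$$\lim_{k\to\infty}\mathbf E\,Z_+H=\frac1{\sqrt{2\pi}}\Big(e^{-1/2}-\int_0^\infty z\cos z\,e^{-z^2/2}dz\Big)\ge\frac{e^{-1/2}-1/3}{\sqrt{2\pi}}>\frac1{10}.$$

We may thus assume $\mathbf E Z_+H\ge1/10$.

The unit with weight $\xi/\sqrt k$ takes the value $Z_+/\sqrt k$ at the input $\zeta/\sqrt k$. Let $u(\xi,\theta)$ be the density of its posterior, and put

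$$Y(\xi,\theta)=\mathbf E_\zeta\big[H\,h_\theta(\zeta/\sqrt k)\big].$$

Take $\theta\sim\nu$ independently of $\xi$, so that $\mathbf EY=0$. Replacing each unit by its mixture changes the correlation with $H$ by at most $4\varepsilon$. Therefore

$$\mathbf E\,(u-1)Y\ge\frac1{10\sqrt k}-4\varepsilon\ge\frac1{20\sqrt k}. \tag{9}$$

Let $\gamma=k^{-1/2}$. Expanding $\cos Z=\operatorname{Re}\prod_j(\cos\gamma+i\xi_j\zeta_j\sin\gamma)$ gives

$$Y=-\cos^k\!\gamma\sum_{|I|\ge2,\ |I|\text{ even}}(-1)^{|I|/2}(\tan\gamma)^{|I|}\,\hat h_\theta(I)\,\xi_I .$$

Here $\xi_I=\prod_{j\in I}\xi_j$, and the Walsh coefficients satisfy $\sum_I\hat h_\theta(I)^2\le2\Delta^2$. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that for $p\ge2$,

$$\Big\|\sum_Ib_I\xi_I\Big\|_p^2\le\sum_I(p-1)^{|I|}b_I^2 .$$

If $p\tan^2\gamma\le1$, it gives $\|Y\|_p\le\sqrt2\Delta\,p\tan^2\gamma$. For larger $p$ we use $|Y|\le2\sqrt2\Delta$. Thus $\|Y\|_p\le C\Delta p/k$ for all $p\ge2$, and consequently $\mathbf E\exp(ck|Y|/\Delta)\le2$.

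Apply the inequality $vz\le v\Lambda(v)+e^z$ with $v=|u-1|/\eta$ and $z=ck|Y|/\Delta$. Lemma 2, used for each value of $\xi$, gives

$$\mathbf E\,|u-1||Y|\le\frac{C\Delta}{k}\,\eta\,\big(1+\mathbf E\,v\Lambda(v)\big)\le\frac{C\Delta A}{k\eta}.$$

Comparison with (9) yields $\Delta A/\eta\ge c\sqrt k$. □

**Corollary 13** *For all $d,n\ge1$ and $0\le\varepsilon\le1/80$,*

$$K_\varepsilon(\mathcal N_d)\asymp\min\{\sqrt d,1/\varepsilon\},\qquad B_n(\mathcal N_d)\asymp\min\{n^{-1/3},d^{1/4}n^{-1/2}\}.$$

**Proof** The lower bound on $K_\varepsilon$ follows from Theorem 12. On $[-1,1]$ we can write $t_+=(1+\phi(t/4))/2$ for a fixed normalized Lipschitz function $\phi$. By (3), $\deg_\phi(y)\le C/y$. The upper bound of Theorem 10 then gives

$$K_\varepsilon(\mathcal N_d)\le C\int_{\varepsilon/4}^1d\log\Big(1+\frac C{d\,y^2}\Big)dy\le C\min\{\sqrt d,1/\varepsilon\}.$$

For the upper bound on $B_n$, take $\varepsilon=0$ or $\varepsilon=n^{-1/3}/80$ in (1). For the lower bound, either $\varepsilon>n^{-1/3}/80$, or else $K_\varepsilon\ge c\min\{\sqrt d,n^{1/3}\}$. □

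The same dichotomy, with the distribution of Theorem 12 for $\varepsilon=n^{-1/3}/80$, gives the same lower rate for distribution-dependent representations.

### 6.3 Contraction for Representations

Composition with a $\kappa$-Lipschitz function multiplies the squared Rademacher complexity by at most $\kappa^2$. We now determine the corresponding factor for the entropic cost. For normalized $\phi$, let

$$\beta(\phi)=\int_0^1\deg_\phi(y)^2\,dy .$$

**Theorem 14** *Let $\phi$ be normalized. If a class $\mathcal F$, on any domain, has an exact representation with range $\Delta\ge1$ and budget $A$, then $\phi\circ\mathcal F$ has an exact representation with range $5$ and budget $C\beta(\phi)\Delta^2A$. Conversely, if $K_0(\phi\circ\mathcal F)\le b\,\Delta^2A$ for all such classes and representations, then $b\ge c\beta(\phi)$.*

**Proof** We verify the assumption of Lemma 6 with a version of the Poisson estimator (see Beskos et al., 2006). Let $P$ have degree at most $m$. Put $M=2\pi m$, $\lambda=M^2\Delta^2$ and $\rho=\sqrt{1+1/\lambda}$. Draw $N$ from the Poisson law with mean $\lambda\rho$. Then draw $\theta_1,\dots,\theta_N$ independently, from $\nu$ under the new prior and from $q_f$ under the new posterior. The divergence is at most $\lambda\rho A\le Cm^2\Delta^2A$.

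With $\partial$ denoting differentiation of the polynomial, the new hypothesis is

$$x\mapsto e^{\lambda(\rho-1)}\rho^{-N}\Big[\prod_{j=1}^N\Big(1+\frac{h_{\theta_j}(x)}\lambda\,\partial\Big)P\Big](0).$$

By (2) and the Cauchy-Schwarz inequality, $\|Q+aQ'\|_\infty\le\sqrt{1+a^2M^2}\,\|Q\|_\infty$ for real $a$ and every $Q$ of degree at most $m$. Each factor in the product thus has norm at most $\rho$. The hypothesis is therefore bounded by $e^{\lambda(\rho-1)}\|P\|_\infty\le\sqrt e\,\|P\|_\infty$. For a single frequency $e^{i\xi t}$, its posterior mean is

$$e^{\lambda(\rho-1)}\,\mathbf E\Big(\frac{1+i\xi f(x)/\lambda}{\rho}\Big)^N=e^{i\xi f(x)}.$$

The mixture is therefore $P\circ f$, and Lemma 6 proves the first claim.

For the converse, take $\mathcal F=\{\langle w,\cdot\rangle:|w|\le1\}$. The first half of the proof of Theorem 11, applied to the identity activation, represents this class exactly with universal range and budget. Theorem 10 then gives $b\ge cV_0$ for every $d\ge37$, with $R=1$. As $d\to\infty$, $V_0$ increases to $\beta(\phi)$. □

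### 6.4 Other Divergences

The analysis also applies to divergences that penalize large densities less heavily. For admissible $\psi$, let

$$I_\psi(q\|\nu)=\int\psi\big(\Lambda(dq/d\nu)\big)\,dq .$$

Let $K_\varepsilon^\psi$ be the infimum of $\Delta\sup_fI_\psi(q_f\|\nu)$ over representations of $\mathcal G(\phi,d,R)$ with accuracy $\varepsilon$.

**Theorem 15** *Under the conditions of Theorem 10, every admissible $\psi$ satisfies*

$$c\,V^\psi_{C_0\varepsilon}\le K^\psi_\varepsilon\le C\,V^\psi_{\varepsilon/4}.$$

*The constants do not depend on $\psi$, and a single representation attains the upper bound for all $\psi$.*

**Proof** Apply Corollary 9 with $\eta=1$. Since $|u-1|\le\max(u,1)$ for a density $u$, and $\psi(\Lambda(1))\le2\psi(1)$, we have

$$S_\psi\le3\psi(1)+\sup_fI_\psi(q_f\|\nu)\le4\sup_fI_\psi(q_f\|\nu).$$

This proves the lower bound.

For the upper bound use the representation of Lemmas 6 and 7. The inequality $u\Lambda(u)\le u\log u+e$, together with Jensen's inequality on each component, gives

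$$I_\psi(q_f\|\nu)\le\sum_j\pi_j\,\psi\big(e+2\pi^2J(m_j)\big)\le C\sum_j\pi_j\,\psi(J(m_j))\le CV^\psi_{\varepsilon/4}.\qquad\square$$

For example, Kuzborskij et al. (2024) prove PAC-Bayes bounds in which $\sqrt{D(q\|\nu)}$ is replaced by

$$D_{\rm ZCP}=\mathbf E_\nu\Big[|u-1|\sqrt{\log(1+a^2|u-1|^2)}\Big],$$

where $u=dq/d\nu$ and $a\ge1$. For $\psi(t)=\sqrt t$ we have $I_\psi\le C(1+D_{\rm ZCP})$. The normalized triangle wave has $E_m\asymp1/m$ for $m\ge1$, so $V_0^\psi\asymp\log d$ when $R=1$. For $d\ge37$, every exact representation of its units therefore satisfies $\Delta\sup_f(1+D_{\rm ZCP})\ge c\log d$.

## 7. Conclusion

We have determined how far the entropic bound for two-layer networks can be improved through the choice of hypotheses and prior. For normalized activations and $d\ge37$, the answer is an integral of the approximate degree, and Gaussian posteriors with a random variance attain it up to constants. For ReLU networks a polynomial gap remains between the best entropic bound and the Rademacher complexity.

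The lower bounds apply to a single representation, chosen before the sample is seen, whose hypotheses share a common bound in the uniform norm (or, in Theorem 12, in $L_2(\mu)$). They do not restrict arguments that sum separate bounds over scales, or that average the size of the hypotheses under the posterior. Two questions remain open here. One is the cost of deep networks, for which Theorem 14 supplies only upper bounds. The other is the cost of representations that must preserve only the sign of a network, with a margin, and not its values.

## Appendix A. Proof of Lemma 3

Put $k=18p$, so that $36\le k\le N$.

**Reduction to dimension $k$.** Let $E$ be a uniformly random $k$-dimensional subspace of $\mathbb R^N$, and let $W$ be uniform on its unit sphere. Then $W$ is uniform on the unit sphere of $\mathbb R^N$. Conditionally on $W$, a uniform unit vector of $E\cap W^\perp$ is uniform on the unit sphere of $W^\perp$, by rotation invariance. Writing $U^E_\delta$ for the operator on the sphere of $E$, we obtain

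$$U_\delta g(W)=\mathbf E\big[U_\delta^E(g|_E)(W)\mid W\big].$$

By Jensen's inequality it suffices to prove the lemma for $N=k$. If $4\delta>k^{-1/2}$, it follows from $|U_\delta g|\le16$. Assume from now on that $4\delta\le k^{-1/2}$.

**A kernel identity.** Let $X,W,W'$ be independent and uniform on the unit sphere of $\mathbb R^k$. Put $r=\langle W,W'\rangle$ and $\rho=\sqrt{1-r^2}$. One coordinate of $X$ has density

$$f(s)=a_k(1-s^2)^{(k-3)/2},\qquad \sqrt k/3\le a_k\le\sqrt k/2 .$$

Two coordinates have joint density $\frac{k-2}{2\pi}\Phi(y)$, where $\Phi(y)=(1-|y|^2)_+^{(k-4)/2}$. Given $W$ and $W'$, the pair $(\langle W,X\rangle,\langle W',X\rangle)$ therefore has density

$$f_r(s,t)=\frac{k-2}{2\pi\rho}\,\Phi\Big(s,\frac{t-rs}\rho\Big).$$

Let $u$ be a continuous function on the sphere, and let $F$ be a bounded test function. We compute $\mathbf E[u(W)u(W')F(\langle W,X\rangle,\langle W',X\rangle)]$ in two ways, conditioning first on $X$ and then on $(W,W')$:

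$$\iint F(s,t)\,f(s)f(t)\,\langle T_su,T_tu\rangle\,ds\,dt=\iint F(s,t)\,\mathbf E\big[u(W)u(W')f_r(s,t)\big]\,ds\,dt .$$

The factors multiplying $F$ are continuous on $(-1,1)^2$. On the right this follows by dominated convergence, since $\mathbf E\rho^{-1}<\infty$. Hence

$$\langle T_su,T_tu\rangle=\mathbf E\big[u(W)u(W')\,\kappa_r(s,t)\big],\qquad\kappa_r(s,t)=\frac{b_k}\rho\,\Phi\Big(s,\frac{t-rs}\rho\Big)\chi(s)\chi(t), \tag{10}$$

where $\chi(s)=(1-s^2)^{-(k-3)/2}$ and $b_k=(k-2)/(2\pi a_k^2)\le C$.

**Derivatives of the kernel.** The function $\Phi$ is of class $C^8$. Each of its partial derivatives of order $j\le8$ is a sum of a bounded number of terms

$$b\,y^\alpha\,(1-|y|^2)_+^{(k-4)/2-l},\qquad j/2\le l\le j,\quad|\alpha|=2l-j,\quad|b|\le Ck^l .$$

Since $k\ge36$, the exponent $(k-4)/2-l$ is at least $k/5$. Each term is therefore at most

$$Ck^l|y|^{2l-j}e^{-k|y|^2/5}\le Ck^{j/2}$$

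in absolute value. The analogous expansion gives $|\chi^{(j)}(s)|\le Ck^{j/2}$ for $j\le4$ and $|s|\le k^{-1/2}$. Each differentiation of $\Phi(s,(t-rs)/\rho)$ in $s$ or $t$ introduces coefficients of size at most $1/\rho$. By the product rule,

$$|\partial_s^4\partial_t^4\kappa_r(s,t)|\le Ck^4\rho^{-9}\qquad(0\le s,t\le4\delta).$$

**The moment bound.** By (10), $\|U_\delta u\|_2^2$ is the expectation of $u(W)u(W')$ times the fourth difference of $\kappa_r$ in each of its two variables. That mixed difference is at most $C\delta^8k^4\rho^{-9}$ in absolute value. With $p'=p/(p-1)$, Hölder's inequality gives

$$\|U_\delta u\|_2^2\le C\delta^8k^4\,\|u\|_{p'}^2\,\big(\mathbf E\rho^{-9p}\big)^{1/p}.$$

Since $9p=k/2$ and $r$ has density $f$,

$$\mathbf E\rho^{-9p}=a_k\int_{-1}^1(1-r^2)^{(k-6)/4}\,dr\le2a_k\le\sqrt{18p}.$$

The $p$th root of the last quantity is at most $3$. Thus $\|U_\delta u\|_2\le C\delta^4p^2\|u\|_{p'}$. By self-adjointness and $\|g\|_2\le1$,

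$$|\langle u,U_\delta g\rangle|=|\langle U_\delta u,g\rangle|\le C\delta^4p^2\|u\|_{p'} .$$

Continuous functions are dense in $L_{p'}$, so the lemma follows by duality. □
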